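# Merging Factor Levels at the Optimal Signal Strength: Two Confounded Factors Are Easy, Three Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear model selection in which continuous regressors are deleted and levels of factors are merged. We introduce a backward procedure that merges insignificant pairs of levels in an order determined by the design, using $O(np^2+p^3\log n)$ operations. For two factors it recovers the true model $T$ on every full rank design, provided that false models of size at most $3|T|$ lie at squared distance at least $C\sigma^2\log p$ from the true mean. The design may be arbitrarily unbalanced and ill conditioned, and the number of groups is unknown and may grow. The result extends to any number of predictors, with no loss for confounding within designated pairs of factors. For polynomially small error probabilities we determine the minimax separation up to absolute constants, for every two-factor design and every model size, and show that the procedure attains it. Finally, recovery becomes NP-hard under randomized reductions if three factors may be confounded, or if $3|T|$ is replaced by $|T|$, even when the squared distance is almost linear in $n$.

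## 1 Introduction

A categorical predictor is simplified by partitioning its levels into groups with equal effects. There are too many partitions to enumerate, so one looks for a fast search that is statistically as good as possible. The delete or merge regressors algorithm (DMR) of Maj-Kańska, Pokarowski and Prochenka (2015) clusters levels by the squared t-statistics of the full model. Its consistency theorem requires every true difference to be clearly visible in that model.

With more than one factor this can be far too much to ask. For example, suppose that crop varieties are tested over many years, each for only a short time. An old and a new variety are then compared through a long chain of intermediate ones, and the full model estimates their difference poorly. In any model with few groups, however, all differences are estimated well. Similar weak connectivity occurs in worker–firm and student–teacher data (Jochmans and Weidner, 2019). We ask whether a fast algorithm can work with the precision of the small models without knowing which of them is true.

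Penalized methods for merging levels go back to Bondell and Reich (2009) and Gertheiss and Tutz (2010). Stokell, Shah and Tibshirani (2021) obtained the minimax separation for one factor. For several factors they showed that the oracle estimator is a blockwise optimum of their criterion. Nowakowski et al. (2023) proved a screening property for a high-dimensional version of DMR under a cone invertibility condition.

The strongest recovery theorem for several factors that we know of is due to Behdin et al. (2026). It concerns the global solution of a mixed integer program. It assumes nonzero groups of comparable sizes and a margin of order $\sigma^2\log p$ for each misplaced level. These last three papers allow $p>n$, whereas we work in the full rank setting of DMR.

A two-factor design is a graph, and the variances of contrasts are its effective resistances (Tjur, 1991). For a known alphabet of effects, Chen, Suh and Goldsmith (2016) related recovery from noisy differences to the cuts of the graph. In that case least squares is a minimum cut problem (cf. Ishikawa, 2003). In our problem the values and their number are unknown, and the minimum cut no longer determines the answer. Alev et al. (2018) showed that every graph decomposes into pieces of small resistance diameter. We need a different local statement, about two vertices of one unknown group.

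We propose a procedure called local DMR (LDMR). At each step it merges, among the insignificant pairs, the one whose variance is least reduced by a ridge penalty. We prove three results.

1. LDMR is correct under a condition on false models of size at most $3|T|$ only (Theorem 1). On the chain design this lowers the sufficient squared signal from order $p^2$ for DMR, and $p\log p$ for the mixed integer program, to $\log p$.
2. LDMR attains the minimax separation on each two-factor design and for each model size (Theorem 2).
3. Unless NP = RP, neither statement has an analogue for three factors, for any polynomial time algorithm (Theorem 3).

Section 2 defines the models and Section 3 describes the algorithm. Its statistical properties are stated in Section 4 and the computational limits in Section 5. The proofs are in the Appendix.

## 2 Feasible models

### 2.1 Definitions

Let
$$
y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),
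$$
where $X$ is a fixed $n\times p$ matrix of rank $p\ge2$. Its columns are the intercept, the continuous regressors and the indicators of the non-reference levels of the factors. An *elementary contrast* $c(\beta)$ is either the coefficient of a continuous regressor or the difference between the effects of two levels of one factor.

A *feasible model* $M$ consists of a subset of the continuous regressors and a partition of each factor into clusters. It defines a subspace $\mathcal L_M\subseteq\mathbb R^p$, whose dimension $|M|$ is the *size* of $M$. The model is true if $\beta^*\in\mathcal L_M$ and false otherwise. We write $F$ for the full model, $T(\beta)$ for the smallest feasible model containing $\beta$, and $T=T(\beta^*)$. The clusters of $T$ are the *true groups*.

The least squares estimator in $M$ satisfies $\operatorname{Var}c(\widehat\beta_M)=\sigma^2V_M(c)$, where
$$
V_M(c)=\max_{0\ne\beta\in\mathcal L_M}\frac{c(\beta)^2}{\|X\beta\|^2}.
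$$
The signal is measured by
$$
\Delta(q)=\min\{\|X(\beta^*-\beta)\|^2:\ \beta\in\mathcal L_M,\ M\text{ false},\ |M|\le q\},
$$
with $\min\emptyset=\infty$. This function is nonincreasing in $q$. The consistency theorem for DMR assumes that $T$ is fixed and that $\Delta(p)/p\to\infty$. Margins with $q$ a fixed multiple of $|T|$ are familiar from the theory of exhaustive subset selection (Luo and Chen, 2013).

### 2.2 Blocks of predictors

Divide the predictors into *blocks*, each consisting of one continuous regressor, one factor or two factors. Any division that does not depend on $y$ is allowed. Let $\kappa\ge1$ be the smallest number such that, for every block,
$$
\|u\|^2\le\kappa\|u+v\|^2 \tag{1}
$$
whenever $u$ is spanned by the intercept and the columns of the block, and $v$ is spanned by the centered columns of the other blocks.

Thus $\kappa$ is the largest variance inflation factor of a block against the rest. Dependence inside a block does not enter it. If the model consists of just two factors, we take them as one block, and $\kappa=1$.

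### 2.3 The graph of a block

Consider a block of two factors with given partitions. A single factor is paired with a fictitious factor having one level. Let $G$ be the multigraph whose $N$ vertices are the clusters, and in which observation $i$ is an edge joining its two clusters $a_i$ and $b_i$. For a function $f$ on the vertices put
$$
(Df)_i=f(a_i)-f(b_i),\qquad L=D^TD,\qquad \mathcal E(f)=\|Df\|^2=f^TLf .
$$
The range of $D$ is spanned by the intercept and the cluster indicators. It has dimension $N-1$, so $G$ is connected.

A *pair* will mean two distinct vertices $x,x'$ of the same factor. Its contrast is $f(x)-f(x')$, up to sign, and its effective resistance is
$$
R(x,x')=\max_{f\text{ nonconstant}}\frac{(f(x)-f(x'))^2}{\mathcal E(f)} .
$$
Truncation does not increase $\mathcal E$. Hence the maximum is attained by a function with $0\le f\le1$, $f(x)=1$ and $f(x')=0$, which we call the *potential* of the pair.

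Let $M_G$ be the model with these partitions in the block and no constraints elsewhere. By (1), the contrast $c$ of a pair satisfies
$$
V_{M_G}(c)\le\kappa R(x,x'). \tag{2}
$$

**Example 1.** Number the levels $0,1,\dots,p$, where $p\ge4$. The even ones belong to the first factor and the odd ones to the second. Each cell $\{v-1,v\}$ is observed $w\ge2$ times, so $G$ is a chain. Let the mean be $D\theta$ with $\theta(v)=\delta\,\mathbf 1(v>p/2)$. Then $|T|=3$ and $R(x,x')=|x-x'|/w$. Imposing equality on the most distant pair shows that $\Delta(p)\le w\delta^2/(p-1)$.

## 3 LDMR algorithm

For a pair $x,x'$ and $\mu>0$ define the ridge version of the resistance,
$$
R_\mu(x,x')=(e_x-e_{x'})^T(L+\mu I)^{-1}(e_x-e_{x'}).
$$
It decreases from $R(x,x')$ to $0$ as $\mu$ grows. Let $\mu(x,x')$ be the largest number $2^j$, $j\in\mathbb Z$, for which $R_\mu\ge R/3$. The *spread* of the pair is
$$
s(x,x')=\frac1{\mu(x,x')\,R(x,x')}.
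$$
Informally, it counts the vertices that must be moved in order to change the contrast at nearly minimal cost. It depends on $G$ and not on $y$. The penalty gives each current cluster weight one, however many levels it contains.

> **Algorithm 1 (LDMR).** Input: $y$, $X$, the blocks and a level $\alpha\in(0,1)$.
>
> **1. Computation of the threshold.** Put $\tau^2=4\log(p^3/\alpha)$ and $\widehat\sigma^2=RSS_F/(n-p)$. If $\sigma$ is known, put $\widehat\sigma=\sigma$. Call $c$ *insignificant in $M$* if $c(\widehat\beta_M)^2\le\tau^2\widehat\sigma^2V_M(c)$.
>
> **2. Deleting.** Delete every continuous regressor that is insignificant in $F$.
>
> **3. Merging.** Treat each block of factors separately, starting from the graph $G$ of single levels. Among the pairs that are insignificant in $M_G$, merge the one of smallest spread, breaking ties lexicographically. Update $G$ and repeat until no pair is insignificant.
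>
> **Output:** the model $\widehat T$ formed by the remaining regressors and the final partitions.

The algorithm takes $O(np^2+p^3\log n)$ arithmetic operations (Appendix A), which is within a logarithmic factor of the cost of DMR.

Two facts explain why it works. As long as some true merge remains, one of the true merges has small spread. On the other hand, a false pair of small spread can be tested about as precisely as in a small model. False pairs that look insignificant only because they are poorly estimated therefore never get their turn.

## 4 Statistical properties of LDMR

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $X$ have full rank, and let $\sigma$ be known or $n-p\ge11\log(4/\alpha)$. If*
$$
\Delta(3|T|)\ge C\kappa\sigma^2\log(p/\alpha), \tag{3}
$$
*then $\mathbb P(\widehat T=T)\ge1-\alpha$.*

The right side of (3) does not involve the number of groups, their sizes or the cell counts within a block. On the event $\widehat T=T$, the refitted estimator equals the oracle least squares estimator.

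To discuss optimality, let $\Theta(K,\delta)$ be the set of $\beta$ such that $|T(\beta)|\le K$ and every nonzero elementary contrast has absolute value at least $\delta$. Let $\delta^*(X,K,\alpha)$ be the infimum of those $\delta$ for which some selector, with unlimited computing time, errs with probability at most $\alpha$ throughout $\Theta(K,\delta)$. Finally put
$$
\rho_K=\max\{V_M(c):\ |M|\le K,\ c\text{ elementary}\}.
$$
Thus $\sigma^2\rho_K$ is the largest variance faced by an oracle who is told a model of size at most $K$.

**Theorem 2.** *Let $X$ be any full rank design consisting of two factors, let $\sigma$ be known, and let $K\ge3$.*

*(a) Every $\beta^*\in\Theta(K,\delta)$ satisfies $\Delta(3K)\ge\delta^2/(121\rho_K)$.*

*(b) There are absolute constants $C_1,C_2>0$ such that, for $\alpha\le\min(1/4,1/p)$,*
$$
C_1\sigma^2\rho_K\log(1/\alpha)\le\delta^*(X,K,\alpha)^2\le C_2\sigma^2\rho_K\log(1/\alpha).
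$$
*LDMR attains the upper bound without knowing $K$ or $\delta$.*

In particular, for such $\alpha$ there is no two-factor design on which (3) can be relaxed by more than a constant factor. For $1/p<\alpha\le1/4$ both bounds still hold, with $\log(p/\alpha)$ in the upper one.

Let $\lambda$ be the least number of observations whose removal disconnects two levels of one factor. We show in Appendix C that
$$
1/\lambda\le\rho_K\le K/\lambda . \tag{4}
$$
Both orders occur. In a complete balanced square layout $\rho_K\le2/\lambda$ for all $K$. On the chain, a function that rises linearly over $K-2$ cells gives $\rho_K\ge(K-2)/\lambda$ for $K\le p$. So the minimum cut does not determine the minimax separation when the number of groups grows.

**Example 1 continued.** Here $\lambda=w$, so $\Delta(9)\ge w\delta^2/363$. LDMR is therefore consistent once $w\delta^2/\sigma^2$ exceeds a multiple of $\log p$. The theorem for DMR needs $w\delta^2/\sigma^2\gg p^2$. The margin condition of Behdin et al. (2026, Theorem 3), applied to the intercept-only model, needs order $p\log p$.

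The usual order of merging does fail on this design.

**Proposition 1.** *In Example 1 let $w\delta^2=\sigma^2p$ and $p\to\infty$. With probability bounded away from zero, the smallest squared t-statistic of the full model belongs to a false pair.*

On that event $T$ is not on the DMR path, whatever the linkage and the information criterion. The same holds for versions that recompute the statistics after each merge, such as the adaptive method of Sitko and Biecek (2017). By Theorem 1, LDMR with a suitable $\alpha$ has an error probability that is exponentially small in $p$ on the same data.

## 5 Computational limits

Theorem 1 allows at most two factors in a block, and it involves false models somewhat larger than $T$. Neither feature can be removed. Below $\sigma=1$ is known, and a selector reads $y$ to polynomially many binary digits.

**Theorem 3.** *Fix an integer $q\ge4$ and $0<\gamma<1/2$. Consider full rank designs with $p\le n^\gamma$ in either of the following classes:*

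*(a) there are three factors, $\beta^*\in\Theta(4,\delta)$, and both $\Delta(q)$ and $\delta^2/\rho_q$ are at least $n^{1-\gamma}$;*

*(b) there are two factors and $\Delta(|T|)\ge n^{1-\gamma}$.*

*If a randomized polynomial time selector finds $T$ with probability at least $2/3$ throughout one of these classes, then $\mathrm{NP}=\mathrm{RP}$.*

These problems are statistically easy. The smallest model with $RSS_M-RSS_F\le n^{1-\gamma}/4$ equals $T$ whenever the projection of $\varepsilon$ onto the columns of $X$ has squared norm below $n^{1-\gamma}/4$. Since $p\le n^\gamma$, this has probability tending to one.

Thus, in terms of $\Delta(3|T|)$, the signal needed for polynomial time selection jumps from $\log p$ with two factors to almost $n$ with three. Since $q$ is arbitrary, replacing 3 by a larger constant does not help.

## 6 Discussion

For two factors, backward merging in the order of spread is minimax optimal on every design, at nearly the cost of one least squares fit. For three factors there is a polynomial gap between what is statistically possible and what is computable, unless NP = RP.

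The upper bound uses normality only through tail bounds for linear statistics and for $\widehat\sigma$. It therefore extends, with other constants, to independent sub-Gaussian errors with a known parameter. Our proof gives $C=2\cdot10^6$. This constant is not optimized and is not used by the algorithm, and we have not studied the procedure numerically. It remains open whether $3|T|$ can be replaced by $(1+\eta)|T|$ for every fixed $\eta>0$.

## Appendix A. Recursive computation

Fitting $F$ takes $O(np^2)$ operations. We have $1/n\le R\le N$ and $R_\mu\le2/\mu$. Together with Lemma 1(a) below, this gives $1/(2N^2)\le\mu(x,x')\le6n$. So it suffices to maintain $S=(L+\mu I)^{-1}$ for $O(\log n)$ values of $\mu$.

To merge $x$ and $x'$, put $e=e_x-e_{x'}$, replace $S$ by $S-See^TS/(e^TSe)$, and delete the repeated row and column. The merged vertex now carries the penalty $2\mu$, which one Sherman–Morrison update reduces to $\mu$. The resistances, the estimates in the block and their covariance matrix are updated by the same conditioning on one linear constraint. Each merge takes $O(N^2\log n)$ operations, and there are fewer than $p$ merges.

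## Appendix B. Proof of Theorem 1

For a pair $x,x'$ with resistance $R$, the variational formula for an inverse matrix gives
$$
\frac R{R_\mu}=\min\{R\,\mathcal E(f)+\mu R\|f\|^2:\ f(x)-f(x')=1\}. \tag{5}
$$
Taking $\mu=1/(kR)$ and rounding it down to a power of two, we obtain
$$
f(x)-f(x')=1\quad\text{and}\quad R\,\mathcal E(f)+\|f\|^2/k\le3\qquad\Longrightarrow\qquad s(x,x')<2k. \tag{6}
$$

### B.1 True pairs of small spread

**Lemma 1.** *(a) Every pair has spread less than $2N$.*

*(b) If the vertices are divided into $k<N$ groups, each within one factor, then some pair inside a group has spread less than $2k$.*

*Proof.* For (a), apply (6) with $k=N$ to the potential of the pair.

For (b), let $U$ be a largest group and $m=|U|$. Then $m\ge2$ and $N\le km$. For $u\in U$ let $h_u$ minimize $\mathcal E$ among the functions equal to $1$ at $u$ and to $0$ on the rest of $U$. Then $Lh_u=0$ outside $U$. By the maximum principle, $0\le h_u\le1$ and $\sum_uh_u\equiv1$. Consequently
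$$
\sum_{u\in U}\|h_u\|^2\le N\le km. \tag{7}
$$

Consider the matrix $L_U=(h_u^TLh_v)_{u,v\in U}$. Its rows sum to zero, and for $u\ne v$
$$
\omega_{uv}:=-h_u^TLh_v=-(Lh_v)(u)\ge0 .
$$
So $L_U$ is a Laplacian on $U$ with conductances $\omega_{uv}$, and $\mathcal E(h_u)=\sum_{v\ne u}\omega_{uv}$.

The quadratic form of $L_U$ at a function on $U$ is the least energy of an extension of that function to $G$. Hence $L_U$ has rank $m-1$ and gives the same resistances on $U$ as $G$ does. The identity of Foster (1949) now reads
$$
\sum_{u<v}\omega_{uv}R(u,v)=\operatorname{tr}(L_UL_U^+)=m-1 .
$$
Let $u'$ minimize $R(u,\cdot)$ over $U\setminus\{u\}$. Then
$$
\sum_{u\in U}R(u,u')\,\mathcal E(h_u)\le\sum_{u}\sum_{v\ne u}\omega_{uv}R(u,v)=2(m-1). \tag{8}
$$
By (7) and (8), some $u$ satisfies $R(u,u')\mathcal E(h_u)+\|h_u\|^2/k<3$. Since $h_u(u)-h_u(u')=1$, (6) applies. ∎

### B.2 False pairs of small spread

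**Lemma 2.** *Let $k\ge1$ be an integer and $s(x,x')\le2k$. After possibly exchanging $x$ and $x'$, there is a function $0\le g\le1$ with $g(x)=1$ and $g(x')=0$ such that $0<g<1$ at fewer than $k$ vertices and*
$$
\mathcal E(g)\le3\cdot10^4/R(x,x').
$$

*Proof.* By (5) there is an $f$ with $f(x)-f(x')=1$ and $R\,\mathcal E(f)+\|f\|^2/s(x,x')\le3$. Since $R\,\mathcal E(f)\ge1$, we get $\|f\|^2\le4k$ and $\mathcal E(f)\le3/R$. Exchanging $x,x'$ and changing the sign of $f$ if necessary, we may assume that $a:=f(x)-1/2\ge0$.

Consider the intervals $(a+j/100,\ a+(j+1)/100)$ for $j=0,\dots,49$. If each contained the values of $f$ at $k$ or more vertices, then
$$
\|f\|^2\ge k\sum_{j=0}^{49}(j/100)^2=4.0425\,k,
$$
which is impossible. So one of them, say $(b,b+1/100)$, contains fewer than $k$ such values. It lies between $f(x')$ and $f(x)$.

Put $g=\min\{1,100(f-b)_+\}$. This is a 100-Lipschitz function of $f$, so $\mathcal E(g)\le10^4\mathcal E(f)$. ∎

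**Lemma 3.** *Suppose that $M_G$ is true and that the block has $k$ true groups in total, counting the fictitious level if there is one. If a pair of spread at most $2k$ has a contrast $c$ with $c(\beta^*)\neq0$, then*
$$
\frac{c(\beta^*)^2}{V_{M_G}(c)}\ge\frac{\Delta(3|T|)}{3\cdot10^4\,\kappa}. \tag{9}
$$
*The same bound, with $V_F(c)$, holds for every nonzero coefficient of a continuous regressor.*

*Proof.* Write $X\beta^*=D\theta+v$, where $v$ is the contribution of the other blocks. Take $g$ from Lemma 2 and put $d=\theta(x)-\theta(x')$ and $\theta'=\theta-dg$. Define $\beta'$ by $X\beta'=D\theta'+v$. Since $\theta'(x)=\theta'(x')$, the model $T(\beta')$ is false.

The function $\theta'$ is constant on the intersection of a true group with $\{g=0\}$, and on its intersection with $\{g=1\}$. At most $k-1$ vertices remain. This divides the vertices into at most $3k-1$ classes, and the two classes containing $x$ and $x'$ share a value. So $T(\beta')$ has at most $3k-2$ clusters in the block.

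The other blocks are unchanged and $k-1\le|T|$. Therefore
$$
|T(\beta')|\le|T|+2(k-1)\le3|T| .
$$
It follows that $\Delta(3|T|)\le d^2\mathcal E(g)\le3\cdot10^4d^2/R(x,x')$, and (2) gives (9).

Now let $z$ be a centered continuous regressor with coefficient $c(\beta^*)\neq0$. Subtracting $c(\beta^*)z$ from the mean gives a false model smaller than $T$, so $\Delta(3|T|)\le c(\beta^*)^2\|z\|^2$. By (1), $V_F(c)\le\kappa/\|z\|^2$. ∎

### B.3 Correct ordering of merges

**Proof of Theorem 1.** For each block of factors define an *oracle path* of graphs. It starts from the single levels and always merges the first true pair, in the order of spread and with the tie-breaking rule of the algorithm. It ends at the true partitions. This path depends only on $X$ and $T$, so it is not random.

Collect all pairs in all graphs $G$ on the oracle paths, each with its model $M_G$. Add the continuous regressors, each with the model $F$. A block with $d$ columns contributes at most $(d+1)\cdot d(d+1)/2$ items, so there are at most $p^3/2$ in all. All the models involved are true.

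Put $z^2=2\log(p^3/\alpha)$. Since $\mathbb P(|\mathcal N(0,1)|>z)\le e^{-z^2/2}$, with probability at least $1-\alpha/2$ all the items satisfy
$$
|c(\widehat\beta_M)-c(\beta^*)|\le z\sigma\sqrt{V_M(c)} .
$$
By Chernoff's bounds for the chi-squared distribution, the inequality $\sigma^2/2\le\widehat\sigma^2\le2\sigma^2$ fails with probability at most $2e^{-(n-p)/11}\le\alpha/2$. It is trivial if $\sigma$ is known. Assume from now on that both events hold.

Since $\tau^2=2z^2$, every item with $c(\beta^*)=0$ is insignificant. Conversely, an insignificant item satisfies
$$
c(\beta^*)^2/V_M(c)\le(\tau\widehat\sigma+z\sigma)^2\le9z^2\sigma^2\le54\,\sigma^2\log(p/\alpha).
$$
For $C=2\cdot10^6$, this is incompatible with (3) and (9). So every item covered by Lemma 3 is significant. In particular, step 2 makes no error.

Suppose that step 3 has reached a graph on the oracle path, and let $k$ be the number of true groups in the block. If $N>k$, the first true pair has spread less than $2k$ by Lemma 1(b), and it is insignificant. All earlier pairs are false and have spread less than $2k$, so they are significant. The algorithm therefore makes the oracle's merge.

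If $N=k$, all pairs are false and have spread less than $2k$ by Lemma 1(a). They are all significant, and the algorithm stops. By induction $\widehat T=T$. ∎

## Appendix C. Proof of Theorem 2

Identify a parameter with a function on the levels, up to an additive constant. The clusters of such a function are its level sets within each factor. A function with $m$ clusters has model size $m-1$. Hence, if $g$ has at most $K+1$ clusters and $g(x)-g(x')=1$ for two levels of one factor, then
$$
\mathcal E(g)\ge1/\rho_K. \tag{10}
$$

**Proof of (a).** Let $\theta$ represent $\beta^*$, and let $\theta'$ belong to a false model $M$ with $|M|\le3K$. Put $f=\theta-\theta'$. Some cluster of $M$ contains levels $x,x'$ with $f(x)-f(x')\ge\delta$.

On each cluster of $M$, distinct values of $f$ are at least $\delta$ apart. So at most one of them lies in the open interval $I=(f(x'),f(x')+\delta)$. It follows that at most $3K+1$ clusters of $f$ have their values in $I$.

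Divide $I$ into 11 equal parts. Since $(3K+1)/11<K-2$, the interior $(b,b+\delta/11)$ of one part contains the values of at most $K-3$ clusters. The function $g=\min\{1,11(f-b)_+/\delta\}$ then has at most $K+1$ clusters, and $g(x)-g(x')=1$. By (10),
$$
1/\rho_K\le\mathcal E(g)\le121\,\mathcal E(f)/\delta^2 .
$$
Since $\mathcal E(f)$ is the squared distance between the two means, (a) follows. ∎

**Proof of (b).** The upper bound follows from (a) and Theorem 1, because $\Delta(3|T|)\ge\Delta(3K)$ and $\log(p/\alpha)\le2\log(1/\alpha)$.

For the lower bound, take a model and a pair $x,x'$ of its clusters that attain $\rho_K$. Let $f$ be the potential of this pair, so that $0\le f\le1$ and $\mathcal E(f)=1/\rho_K$. Let $\theta^0$ vanish at $x$ and $x'$ and take the values $2\delta,4\delta,\dots$ at the other clusters. Put $\theta^1=\theta^0+\delta f$.

Both parameters belong to $\Theta(K,\delta)$, and their true models differ. Their means are at distance $\delta/\sqrt{\rho_K}$. By the Neyman–Pearson lemma, any selector errs at one of them with probability at least $\Phi(-\delta/(2\sigma\sqrt{\rho_K}))$. Hence
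$$
\delta^*\ge2\sigma\sqrt{\rho_K}\,\Phi^{-1}(1-\alpha).
$$
The ratio $\Phi^{-1}(1-\alpha)^2/\log(1/\alpha)$ is bounded away from zero on $(0,1/4]$, which completes the proof. ∎

**Proof of (4).** The indicator of one side of a cut has at most four clusters, so (10) gives $\rho_K\ge1/\lambda$.

A potential attaining $\rho_K$ takes at most $K+1$ values. The gaps $d_j$ between consecutive values sum to one, and each gap is crossed by at least $\lambda$ edges. Thus $1/\rho_K\ge\lambda\sum_jd_j^2\ge\lambda/K$. ∎

## Appendix D. Proof of Proposition 1

Identify a pair with an interval $I\subseteq[0,p]$ of even length. Let $Z_I$ be its full model statistic, standardized by $\sigma$. The t-statistics are a common multiple of the $Z_I$.

Each $Z_I$ is normal with variance one. The correlation of $Z_I$ and $Z_J$ has absolute value $r_{IJ}=|I\cap J|/\sqrt{|I||J|}$. For $J\ne I$,
$$
1-r_{IJ}^2\ge\max\{1,\big||I|-|J|\big|\}/p .
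$$
There are at most $p$ intervals of each length, so
$$
\sum_{J\ne I}(1-r_{IJ}^2)^{-1/2}\le p\Big(\sqrt p+2\sum_{j=1}^p\sqrt{p/j}\Big)\le5p^2 .
$$

For large $p$, at least $p^2/40$ pairs $I$ contain $[p/4,3p/4]$. They are all false and satisfy $|\mathbb EZ_I|=\sqrt{p/|I|}\le\sqrt2$. Put $\eta=1/(100p^2)$. For such $I$, bounds on the normal densities give
$$
\mathbb P(|Z_I|\le\eta)\ge\eta/10,\qquad \mathbb P(|Z_I|\le\eta,\ |Z_J|\le\eta)\le\eta^2(1-r_{IJ}^2)^{-1/2}.
$$
So $I$ is the only pair with $|Z_I|\le\eta$ with probability at least $\eta/10-5p^2\eta^2=\eta/20$. These events are disjoint for different $I$, and their probabilities sum to at least $1/80000$. ∎

## Appendix E. Proof of Theorem 3

### E.1 Form of the reductions

We use the following consequence of the theorem of Valiant and Vazirani (1986). If a randomized polynomial time algorithm finds, with probability at least $1/2$, the satisfying assignment of every 3-CNF formula that has exactly one, then NP = RP.

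Let $\varphi$ be such a formula, of length $\ell\ge2$, and let $z$ be its satisfying assignment. We shall construct from $\varphi$ a full rank design with $\operatorname{poly}(\ell)$ levels and cells. *Heavy* cells are observed $w$ times, and each *light* cell contributes one further observation. There will be a parameter $\beta^*$ with four properties.

1. The means of the heavy cells are computable from $\varphi$ in polynomial time.
2. The vector of the light means has norm at most $1/10$.
3. The assignment $z$ can be read from $T$.
4. The margins in the theorem are at least $w/\operatorname{poly}(\ell)$.

The device of combining hard equations with weak rows that restore the rank follows Zhang, Wainwright and Jordan (2014).

These properties imply the theorem. If $w$ is a sufficiently large fixed power of $\ell$, then $p\le n^\gamma$ and the margins are at least $n^{1-\gamma}$. Simulate $y$ with the correct heavy means and with the light means replaced by zero. This changes the law of $y$ by less than $0.05$ in total variation, including the error of sampling to finite precision. The selector then returns $T$, and hence $z$, with probability greater than $1/2$.

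### E.2 Three factors

Put $Q=2q+2$. For each set $S$ of at most $4Q$ variables and each $B\subseteq\{0,1\}^S$, introduce an unknown $\nu_S(B)$. Since $Q$ is fixed, the number $P$ of unknowns is polynomial in $\ell$. Impose the equations
$$
\begin{aligned}
&\nu_S(B)+\nu_S(B')=\nu_S(B\cup B') &&\text{if } B\cap B'=\emptyset,\\
&\nu_S(B)=\nu_{S'}(B\times\{0,1\}^{S'\setminus S}) &&\text{if } S\subset S',\\
&\nu_S(\{a\})=0 &&\text{if $a$ falsifies a clause with all its variables in $S$},\\
&\nu_S(\{0,1\}^S)=1 .
\end{aligned} \tag{11}
$$
They describe consistent signed measures on partial assignments. One solution is $\nu^*_S(B)=\mathbf 1(z|_S\in B)$.

The next lemma uses a stabilization argument, in the spirit of flat extensions of moment matrices (Curto and Fialkow, 1996) and of the gap theorem of Barto and Kozik (2022).

**Lemma 4.** *The homogeneous version of (11) has no nonzero solution with at most $Q$ distinct values.*

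*Proof.* Suppose that $\nu$ is such a solution. Let $j(S)$ be the number of atoms of $\nu_S$, that is, of points of nonzero mass. Zero, the partial sums of the positive masses and the partial sums of the negative masses are all distinct. Hence $j(S)\le Q-1$. By consistency, $j$ is nondecreasing in $S$.

Choose a minimal $S$ with $\nu_S\ne0$. It is nonempty, because the total masses are zero. All proper marginals of $\nu_S$ vanish, so adjacent points of the cube have opposite masses. Thus $j(S)=2^{|S|}$, which gives $j(S)\ge2$ and $|S|\le Q$.

Now enlarge $S$ by at most three variables at a time, for as long as this increases $j(S)$. There are at most $Q-3$ such steps, so all the sets examined have at most $4Q$ elements. At the end $j(S\cup A)=j(S)$ whenever $|A|\le3$.

Every atom $a$ of $\nu_S$ has at least one extension that is an atom of $\nu_{S\cup A}$. By counting it has exactly one, and that extension has the same mass as $a$. Taking $A=\{i\}$ for each variable $i$ defines a complete assignment $z^a$ extending $a$.

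Let $A$ be the set of variables of a clause, and let $b$ be the atom of $\nu_{S\cup A}$ extending $a$. For $i\in A$, the restriction of $b$ to $S\cup\{i\}$ has the same nonzero mass as $b$. So $b$ agrees with $z^a$ on $A$. Being an atom, $b$ satisfies the clause. Therefore $z^a$ satisfies $\varphi$. Since $j(S)\ge2$, this contradicts the uniqueness of $z$. ∎

**Proof of Theorem 3(a).** Number the unknowns $\nu_1,\dots,\nu_P$. Each of the three factors has levels $0,1,\dots,P$. The mean of cell $(i,j,k)$ is $\beta_0+a_i+b_j+c_k$, with $a_0=b_0=c_0=0$. Put $\delta=1/(10P)$, and define $\beta^*$ by $\beta_0=0$ and $a=b=-c=\delta\nu^*$. Then $\beta^*\in\Theta(4,\delta)$.

The heavy cells are:

- $(0,0,0)$, and $(i,0,i)$ and $(0,i,i)$ for every $i\ge1$;
- $(i,j,k)$ for each equation $\nu_i+\nu_j=\nu_k$ in (11);
- $(i,0,j)$ for each equation $\nu_i=\nu_j$;
- $(i,0,0)$ for each equation that prescribes the value of $\nu_i$.

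The light cells are $(i,0,0)$ for all $i\ge1$. Together with the first family of heavy cells, they give full rank.

Each heavy mean is $0$ or $\delta$ and is known from (11). The light means have norm at most $\delta\sqrt P\le1/10$. Moreover, $T$ merges level $i$ with level $0$ exactly when $\nu_i^*=0$, so it determines $z$. This proves properties 1–3.

Let $|M|\le Q$, and suppose that $\beta\in\mathcal L_M$ has all heavy means equal to zero. Then $\beta_0=0$ and $a=b=-c$. Also $a$ solves the homogeneous system and has at most $Q$ values. By Lemma 4, $\beta=0$.

Parametrize $\mathcal L_M$ by the vector $\xi$ consisting of the intercept and the effects of the non-reference clusters. We have shown that the distinct heavy rows then form a zero-one matrix of full column rank with at most $Q$ columns. There are finitely many such matrices. Hence $\|X\beta\|^2\ge\lambda_Qw\|\xi\|^2$, where $\lambda_Q>0$ depends only on $Q$. The square of an elementary contrast is at most $2\|\xi\|^2$, so
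$$
\rho_q\le\rho_Q\le2/(\lambda_Qw).
$$

Finally, let $\beta$ belong to a false model of size at most $q$. The common refinement of that model and $T$ has size at most $2(q+2)-2=Q$, and it contains $\beta^*-\beta$. Some elementary contrast of $\beta^*-\beta$ equals $\pm\delta$. Thus $\Delta(q)\ge\delta^2/\rho_Q\ge\lambda_Qw\delta^2/2$, which proves property 4. ∎

### E.3 Two factors without enlargement of the model size

**Proof of Theorem 3(b).** Call the variables and clauses of $\varphi$ *items*, and number them $1,\dots,J$. The *options* of a variable are its two values. The options of a clause are the assignments of its variables that satisfy it. Choose the following positive integers:

- a number $r_{j,o}$ for each item $j$ and each of its options $o$;
- a number $e_{i,j,o}$ for each clause $j$, variable $i$ of $j$ and option $o$ of $j$, giving $m$ numbers in all;
- a set $P_j$ of $2m+J+2$ numbers for each item $j$.

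We require that no nontrivial integer combination of all these numbers vanishes if the absolute values of its coefficients sum to at most 6. A greedy choice achieves this with numbers of size $\operatorname{poly}(\ell)$, since each new number must avoid only polynomially many values.

Let $A_0=\bigcup_{j,o}(P_j+r_{j,o})$. For $j\ge1$ start from $A_j=P_j$. Then, for each number $e_{i,j,o}$, add $e_{i,j,o}-r_{j,o}$ to $A_j$ and add $e_{i,j,o}-r_{i,o(i)}$ to $A_i$. For real shifts $t_0=0,t_1,\dots,t_J$ put
$$
\Psi(t)=\Big|\bigcup_{j=0}^J(A_j+t_j)\Big|+\big|\{t_0,\dots,t_J\}\big| .
$$
We claim that $\Psi$ has a unique minimizer $t^*$, given by $t_j^*=r_{j,o_j}$ for the options $o_j$ induced by $z$.

Suppose first that every $t_j$ has the form $r_{j,o_j}$. Then the shifts are distinct, and $P_j+t_j\subseteq A_0$ for every $j\ge1$. The remaining $2m$ shifted elements lie outside $A_0$. Two of them coincide exactly when they come from the same number $e_{i,j,o}$ with $o=o_j$ and $o(i)=o_i$. Hence
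$$
\Psi(t)=|A_0|+2m+J+1-\#\{(i,j):\ i\text{ is a variable of clause }j,\ o_j(i)=o_i\}.
$$
This is smallest exactly when all the options are consistent, that is, when they come from $z$.

Suppose next that some $t_j$ is not of the form $r_{j,o}$. If two distinct numbers $\pi,\pi'\in P_j$ were shifted into $A_0$, subtracting the two equations and using the absence of short relations would force $t_j=r_{j,o}$ for some $o$. So $P_j+t_j$ meets $A_0$ at most once, and $\Psi(t)\ge|A_0|+2m+J+2$. This proves the claim.

Let the first factor have levels $(j,a)$ with $0\le j\le J$ and $a\in A_j$. Let the second have levels $0,\dots,J$. Represent $\beta^*$ by
$$
\theta(j,a)=\delta(a+t^*_j),\qquad\theta(j)=\delta t^*_j .
$$
The heavy cells join $(j,a)$ to $j$ and have the known means $\delta a$. The light cells join one fixed level $(0,a_0)$ to each $j\ge1$. The graph is connected, so the design has full rank. A suitable $\delta=1/\operatorname{poly}(\ell)$ gives property 2. For a variable $i$ and $\pi\in P_i$, the model $T$ merges $(i,\pi)$ with $(0,\pi+r_{i,z_i})$, which gives property 3.

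A parameter reproduces all heavy means exactly only if it arises from some shifts $t$, and its model size is then $\Psi(t)-1$. By the claim, $\beta^*$ is the only such parameter with model size at most $|T|$. So in any false model of size at most $|T|$, the heavy equations are inconsistent.

These equations prescribe differences along the edges of the graph of the model. Hence there is a cycle, with at most $p+1$ edges, along which the signed sum of the prescribed differences is a nonzero multiple of $\delta$. By the Cauchy–Schwarz inequality, the squared residuals on this cycle sum to at least $\delta^2/(p+1)$. Thus $\Delta(|T|)\ge w\delta^2/(p+1)$, which is property 4. ∎
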